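# Integration of SDPD Functions in Locally Convex Spaces: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the integration theorem of Correa, Hantoute and Salas, which compares the closed convex envelopes of two functions $f,g$ on a locally convex space $X$ when $f$ is SDPD and $\partial f\subseteq\partial g$. The proof rests on one elementary inequality and a telescoping sum. The integration formula contains a closure. We prove it for every $X$ when that closure is taken in the bidual. When it is taken in $X$, we give a necessary and sufficient condition for the formula to hold. This condition is always satisfied in Banach spaces and in semi-reflexive spaces, but it can fail in an incomplete normed space.

## 1. Introduction

Moreau [9] in Hilbert spaces, and Rockafellar [11] in Banach spaces, showed that the Fenchel subdifferential determines a proper lower semicontinuous convex function up to a constant. Without convexity, one tries instead to recover the closed convex envelope. Results of this kind for epi-pointed functions are due to Benoist and Daniilidis [1, 2] and to Correa, García and Hantoute [3]. A parallel line of work [4, 7] uses $\varepsilon$-subdifferentials in place of exact ones.

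Correa, Hantoute and Salas [6, Theorem 4.8] treat an arbitrary Hausdorff locally convex space $X$. Their theorem states that if $f$ is SDPD (Definition 4.2 below) and $g$ is any function with

$$\partial f(x)\subseteq\partial g(x)\quad\text{for all }x\in X,\tag{1}$$

then, for some $c\in\mathbb R$,

$$\overline{\mathrm{co}}\,f=\overline{(\overline{\mathrm{co}}\,g)\,\Box\,\sigma_{\operatorname{dom}f^*}}+c.\tag{2}$$

It also states that $\overline{\mathrm{co}}\,f$ and $\overline{\mathrm{co}}\,g$ differ by a constant when $\operatorname{dom}g^*\subseteq\overline{\operatorname{dom}f^*}$.

The only earlier proof we know is the one in [6]. It starts from the inclusion $\partial f^*\subseteq\partial g^*$ on a dense subset of the interior of $\operatorname{dom}f^*$. It proves that $g^*$ is continuous on that interior and extends the inclusion to all of it, using weak-star compactness, outer semicontinuity of subdifferentials, iterated nets, separation and monotonicity. Subdifferential calculus then reduces the problem to integration on the real line. A later version of this last step appears in [5, Proposition 9], for an inclusion that already holds everywhere.

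We keep from [3, 6] the idea of comparing the conjugates, and replace all the steps above by Lemma 3.1. The point is to eliminate the subgradients before taking any limit. A common subgradient of two functions gives an inequality between their values alone, and this inequality passes from a dense set to an open set by lower semicontinuity. It is then summed along a segment. Summation along chains is a classical device, on which the constructions in [1, 11] are based. Of the SDPD hypothesis we use only epi-pointedness and the density of the range of $\partial f$ in $\operatorname{dom}f^*$.

The statement of (2) needs one correction. The support function $\sigma_{\operatorname{dom}f^*}$ is defined on $X^{**}$, so the closure of $h=(\overline{\mathrm{co}}\,g)\Box\sigma_{\operatorname{dom}f^*}$ can be taken either in $X^{**}$ or in $X$. The proof in [6] regards $h$ as a function on $X$, but it uses the identity $h^*=g^*+I_{\overline{\operatorname{dom}f^*}}$ with the closure for the Mackey topology $\tau(X^*,X^{**})$. That is the identity for $h$ on $X^{**}$; on $X$ one gets the weak-star closure. The difference matters: **with the closure taken in $X$, formula (2) is false in general** (Example 5.2). We prove (2) in every locally convex space with the closure taken in $X^{**}$, and with the closure taken in $X$ in exactly the cases where it is true. The second assertion of the theorem is proved unchanged.

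Section 2 sets the notation and Section 3 contains the lemma. The theorem is proved in Section 4. Section 5, which that proof does not use, examines the closure in $X$.

## 2. Notation

Throughout, $X$ is a real Hausdorff locally convex space, $X^*$ is its dual, and $X^{**}\supseteq X$ is the dual of $X^*$ for the strong topology. Unless another topology is named, $X^*$ carries the Mackey topology $\tau=\tau(X^*,X^{**})$, for which its dual is $X^{**}$. When $X$ is normed, $\tau$ is the norm topology. We write $w^*$ for the weak topology induced on $X^*$ by $X$, and $w^{**}$ for the one induced on $X^{**}$ by $X^*$.

Put $\mathbb R_\infty=\mathbb R\cup\{+\infty\}$, and abbreviate "lower semicontinuous" to "lsc". For a function $F$ on a locally convex space $E$, we denote by $\operatorname{dom}F$, $F^*$, $\overline F$ and $\overline{\mathrm{co}}\,F$ its effective domain, conjugate, lsc envelope and closed convex envelope. The set of points where $F$ is finite and continuous is $\operatorname{Cont}[F]$. The subdifferential is

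$$\partial F(u)=\{p\in E^*:\ \langle p,v-u\rangle\le F(v)-F(u)\ \text{ for all }v\in E\}$$

when $F(u)$ is finite, and is empty otherwise. Its range is $\operatorname{Im}\partial F$. The indicator and support functions of a set $A$ are $I_A$ and $\sigma_A$, and $[a,b)=\{a+t(b-a):0\le t<1\}$.

We use three textbook facts (see [12]).

**(F1)** If $A$ is convex, $a\in\operatorname{Int}A$ and $b\in\overline A$, then $[a,b)\subseteq\operatorname{Int}A$.

**(F2)** If $F$ is proper and convex and $\operatorname{Cont}[F]\ne\emptyset$, then $\operatorname{Cont}[F]=\operatorname{Int}(\operatorname{dom}F)$, and $\partial F$ is nonempty at each point of this set.

**(F3)** In a dual pair, all compatible topologies have the same closed convex sets. If $F^*$ is proper, then $(\overline{\mathrm{co}}\,F)^*=F^*$, and the biconjugate of $F$ in the pair is $\overline{\mathrm{co}}\,F$ (Fenchel–Moreau). In particular, the conjugate of the support function of a nonempty convex set is the indicator of its closure for that pair.

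## 3. A preliminary result on convex functions

The lemma below does not assume that $G$ is continuous, or even finite, on $U$.

**Lemma 3.1.** *Let $E$ be a locally convex space and let $F,G:E\to\mathbb R_\infty$ be convex and lsc. Let $U$ be a nonempty open convex set on which $F$ is finite and continuous. If*

$$D=\{u\in U:\ \partial F(u)\cap\partial G(u)\neq\emptyset\}$$

*is dense in $U$, then $G=F+c$ on $\overline U$ for some $c\in\mathbb R$.*

**Proof.** Let $u\in D$ and $p\in\partial F(u)\cap\partial G(u)$. For every $v\in E$ we have $F(u)-F(2u-v)\le\langle p,v-u\rangle\le G(v)-G(u)$, and hence

$$G(u)+F(u)-F(2u-v)\le G(v).\tag{3}$$

For fixed $v$, the left side is an lsc function of $u$ on the open set $\{u\in U:2u-v\in U\}$, and the points of $D$ are dense in that set. So (3) holds whenever $u$ and $2u-v$ belong to $U$.

Let $a,b\in U$ and $d=(b-a)/n$, with $n$ so large that $a-d\in U$. Apply (3) successively to $u=a+kd$ and $v=u+d$, for $k=0,\dots,n-1$. The finite terms $F(u)-F(u-d)$ telescope, and we get

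$$G(a)+F(b-d)-F(a-d)\le G(b).$$

Letting $n\to\infty$ gives $G(a)-F(a)\le G(b)-F(b)$ in $\mathbb R_\infty$. Since $a$ and $b$ are arbitrary, $G-F$ has a constant value $c$ on $U$. This value is finite because $G$ is finite on $D$.

Finally, let $a\in U$ and $b\in\overline U$. By (F1), $b_t=b+t(a-b)\in U$ for $0<t\le1$. Lower semicontinuity and convexity give

$$F(b)\le\liminf_{t\downarrow0}F(b_t)\le\limsup_{t\downarrow0}F(b_t)\le F(b),$$

and likewise for $G$. Thus $G(b_t)=F(b_t)+c$ yields $G(b)=F(b)+c$. $\square$

## 4. Main result: the integration theorem

We recall two definitions from [6].

**Definition 4.1.** A function $f:X\to\mathbb R_\infty$ is *$\tau$-epi-pointed* if $\operatorname{Cont}[f^*]\neq\emptyset$.

**Definition 4.2.** A $\tau$-epi-pointed function $f$ is *SDPD* (subdifferential dense primal determined) if

$$\partial f^*(x^*)=\overline{\mathrm{co}}^{\,w^{**}}\big[(\partial f)^{-1}(x^*)\big]$$

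for all $x^*$ in some dense subset of $\operatorname{Cont}[f^*]$.

By (F2), the left side of this equality is nonempty, and therefore so is $(\partial f)^{-1}(x^*)$. Every SDPD function thus satisfies

$$\operatorname{Cont}[f^*]\neq\emptyset\quad\text{and}\quad\operatorname{Im}\partial f\cap\operatorname{Cont}[f^*]\ \text{ is dense in }\operatorname{Cont}[f^*].\tag{4}$$

Given $f$ and $g$, let $C$ be the $\tau$-closure of $\operatorname{dom}f^*$, and let $h=(\overline{\mathrm{co}}\,g)\Box\sigma_{\operatorname{dom}f^*}$, that is,

$$h(z)=\inf_{x\in X}\big\{\overline{\mathrm{co}}\,g(x)+\sigma_{\operatorname{dom}f^*}(z-x)\big\},\qquad z\in X^{**}.$$

The two possible closures in (2) are $\overline h^{\,w^{**}}$, taken in $X^{**}$, and $\overline{h|_X}$, taken in $X$.

**Theorem 4.3.** *Let $f:X\to\mathbb R_\infty$ be SDPD or, more generally, satisfy (4). Let $g:X\to\mathbb R_\infty$ be any function satisfying (1). Then there is $c\in\mathbb R$ such that*

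$$f^*+c=g^*+I_C,\tag{5}$$

*and the following assertions hold.*

*(a) $\overline{\mathrm{co}}\,f=\overline h^{\,w^{**}}+c$ on $X$.*

*(b) If $\operatorname{dom}g^*\subseteq C$, then $\overline{\mathrm{co}}\,f=\overline{\mathrm{co}}\,g+c$.*

*(c) The functions $\overline{\mathrm{co}}\,f$ and $\overline{h|_X}$ differ by a constant if and only if*

$$\operatorname{dom}g^*\cap\overline C^{\,w^*}\subseteq C,\tag{6}$$

*and in that case $\overline{\mathrm{co}}\,f=\overline{h|_X}+c$.*

**Proof.** If $x^*\in\partial f(x)$, then also $x^*\in\partial g(x)$. Hence $f^*$ and $g^*$ are finite at $x^*$ and have $x$ as a common subgradient there. By (4) such pairs $(x,x^*)$ exist, so the convex lsc functions $f^*$ and $g^*$ are proper. By (F1) and (F2), the set $U=\operatorname{Cont}[f^*]$ is open and convex, with closure $C$. In view of (4), Lemma 3.1 applies in $(X^*,\tau)$ and gives $g^*=f^*+c$ on $C$. Since $f^*=+\infty$ outside $C$, this proves (5).

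The rest is conjugation. For $Z=X$ or $Z=X^{**}$, the conjugate of the convex function $h|_Z$ in the pair $\langle Z,X^*\rangle$ is

$$(h|_Z)^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-\overline{\mathrm{co}}\,g(x)\}+\sup_{z\in Z}\{\langle z,x^*\rangle-\sigma_{\operatorname{dom}f^*}(z)\}.$$

By (F3), this means

$$h^*=g^*+I_C,\qquad (h|_X)^*=g^*+I_{\overline C^{\,w^*}}.\tag{7}$$

Both functions are proper, by (5).

(a) By (5) and (7), $h^*=f^*+c$. Take conjugates, apply (F3) and restrict to $X$.

(b) Here (5) reads $g^*=f^*+c$, and we take conjugates again.

(c) By (F3) and (7), the equality $\overline{\mathrm{co}}\,f=\overline{h|_X}+c'$ is equivalent to $f^*+c'=g^*+I_{\overline C^{\,w^*}}$. By (5), this holds exactly when $c'=c$ and $g^*=+\infty$ on $\overline C^{\,w^*}\setminus C$. $\square$

**Remark 4.4.** Assertion (a) can be written without the bidual. By (5),

$$\overline{\mathrm{co}}\,f(x)=\sup_{x^*\in\operatorname{dom}f^*}\{\langle x^*,x\rangle-g^*(x^*)\}+c,\qquad x\in X.$$

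## 5. The closure in $X$: positive cases and a counterexample

Condition (6) is automatic in the two settings for which [6] provides classes of SDPD functions, namely semi-reflexive spaces and Banach spaces with the Radon–Nikodým property. In fact it holds in every Banach space. For this we use a theorem of Phelps [10] (see also [8, Theorem 1]):

*If $X$ is a Banach space and $K\subseteq X^*$ is convex and $w^*$-closed, then the points of $K$ at which some $x\in X\setminus\{0\}$ attains its supremum over $K$ are norm dense in the norm boundary of $K$.*

**Proposition 5.1.** *Under the hypotheses of Theorem 4.3, condition (6) holds, and hence $\overline{\mathrm{co}}\,f=\overline{h|_X}+c$, in each of the following cases:*

*(i) $\operatorname{dom}f^*$ has an interior point for the Mackey topology $\tau(X^*,X)$, as it does whenever $X$ is semi-reflexive;*

*(ii) $X$ is a Banach space.*

**Proof.** (i) Let $a$ be such an interior point and let $b\in\overline C^{\,w^*}$. By (F3), $b$ lies in the $\tau(X^*,X)$-closure of $\operatorname{dom}f^*$. So $[a,b)\subseteq\operatorname{dom}f^*$ by (F1), and $b\in C$. If $X$ is semi-reflexive, then $\tau(X^*,X)=\tau$, and any $a\in\operatorname{Cont}[f^*]$ will do.

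(ii) Let $A=\operatorname{dom}g^*\cap\overline C^{\,w^*}$ and suppose that $b\in A\setminus C$. Take $a\in\operatorname{Cont}[f^*]$. By (5), $a$ is interior to the convex set $A$. The segment $[a,b)$ contains a boundary point $z$ of $C$, and $z\in\operatorname{Int}A$ by (F1).

A proper lsc convex function on a Banach space is continuous on the interior of its domain. Hence there are a closed ball $B\subseteq A$ centered at $z$, of positive radius, and $m\in\mathbb R$ such that $g^*\le m$ on $B$. By (5), the convex set

$$K=B\cap C=B\cap\{f^*\le m-c\}$$

is $w^*$-closed, and $z$ lies on its norm boundary. Phelps' theorem gives $q\in K\cap\operatorname{Int}B$ and $x\in X\setminus\{0\}$ such that $q$ maximizes $\langle\cdot,x\rangle$ over $K$.

Thus $q$ is a local maximizer of this linear functional over the convex set $C$, hence a global one. It is then also a maximizer over $\overline C^{\,w^*}\supseteq B$. This is impossible, since $x\ne0$ and $q\in\operatorname{Int}B$. $\square$

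Completeness cannot be dropped from (ii), even when both functions are finite and continuous.

**Example 5.2.** Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm. Then $X^*=X^{**}=\ell^2$, and $\tau$ is the norm topology. Fix a unit vector $e\in\ell^2\setminus X$. Writing $x=y+se$ with $s=\langle x,e\rangle$ and $y\in\ell^2$ orthogonal to $e$, define on $X$

$$g(x)=\tfrac12\|x\|^2,\qquad f(x)=\tfrac12\|y\|^2+\varphi(s),\qquad\varphi(s)=\begin{cases}s^2/2,&s\le0,\\ \min\{s,1\},&s>0.\end{cases}$$

*The conjugate of $f$.* The formula for $f$ defines a continuous function on $\ell^2$, and $X$ is dense in $\ell^2$. So $f^*$ may be computed over $\ell^2$, where the variables $y$ and $s$ separate. Since $\varphi^*(r)=r^2/2$ for $r\le0$ and $\varphi^*(r)=+\infty$ for $r>0$, we obtain

$$f^*=\tfrac12\|\cdot\|^2+I_C,\qquad C=\{x^*\in\ell^2:\langle x^*,e\rangle\le0\}.$$

*The hypotheses hold.* For $x=y+se\in X$ and $x^*=v+re\in C$, with $v\perp e$,

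$$f(x)+f^*(x^*)-\langle x^*,x\rangle=\tfrac12\|y-v\|^2+\varphi(s)+\tfrac12r^2-rs.$$

This equals $\frac12\|x-x^*\|^2$ if $s\le0$, and is at least $\varphi(s)>0$ if $s>0$. Hence $\partial f(x)=\{x\}=\partial g(x)$ for $x\in X\cap C$, and $\partial f(x)=\emptyset$ otherwise. This gives (1). Moreover, $X\cap\operatorname{Int}C$ is dense in $\operatorname{Int}C=\operatorname{Cont}[f^*]$, and at each of its points

$$\partial f^*(x^*)=\{x^*\}=(\partial f)^{-1}(x^*).$$

So $f$ is SDPD.

*Formula (2) fails with the closure in $X$.* The function $\sigma_C$ is the indicator of the ray $[0,\infty)e$, which meets $X$ only at $0$. Therefore $h|_X=g$, and so $\overline{h|_X}=g$. On the other hand, conjugating $f^*$ gives

$$\overline{\mathrm{co}}\,f(x)=g(x)-\tfrac12\big(\max\{\langle x,e\rangle,0\}\big)^2,\qquad x\in X.$$

The last term is not constant on $X$.

In this example $C$ is $w^*$-dense in $X^*$, because $\sigma_C|_X=I_{\{0\}}$. So the example also shows that the $\tau$-closure in Theorem 4.3(b), which is the one used in the proof in [6], cannot be replaced by the $w^*$-closure.
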